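# One Toll Booth Identifies a Traffic Network Under the Markovian Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congestion pricing requires a model of the network being priced. Existing methods for learning one, including the estimator of Chiu and Sastry for the logit Markovian traffic equilibrium, assume that the graph is known and that traffic is measured throughout it. We ask what can be learned by the operator of a single toll booth, who prices one arc and counts only the vehicles on that arc. We prove that, on a connected network with generic latency coefficients, this one demand curve determines the whole routing game up to relabeling. It determines the entropy parameter, the commodities, their demands and routes, and the latency differences between competing routes. The booth may be on any arc, the graph need not be known, and the latencies may be polynomials of any degree. In the linear model of Chiu and Sastry, with $|A|$ arcs, exact counts at $|A|+2$ random prices recover the latency coefficients and the optimal toll, up to the symmetries of the route system. Examples show that the conclusion fails for Wardrop equilibria and that genericity is needed.

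## I. Introduction

A toll on one road moves traffic throughout a network. Diverted commuters congest other roads, displace other commuters, and change the appeal of the tolled road itself. The count at a toll booth therefore depends on parts of the network that its operator never sees. It is natural to ask how much of the network can be recovered from that count.

Earlier work uses much richer observations. Chiu and Sastry [1] learn linear latencies and the entropy parameter $\beta$ of the Markovian traffic equilibrium (MTE) [2], [3]. They toll every arc of a known graph and observe the flow and noisy travel times on every arc. Their estimate of $\beta$ alone uses all arcs downstream of a branching node. For Wardrop equilibria, [4]–[6] learn tolls by repeated experiments that reveal the whole flow vector. Barman, Bhaskar and Swamy [7] show that flows alone do not in general determine optimal tolls in that setting. Demands have been estimated from counts on many arcs of a known graph [8], also jointly with the logit parameter [9].

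This work shows that under the logit MTE, one tolled and counted arc is enough. If a network satisfies a nondegeneracy condition, its demand curve distinguishes it from every inequivalent nondegenerate network, whatever the graph (Theorem 1). The condition holds for almost all latency coefficients (Theorem 2). In the model of [1], the curve determines the individual latency coefficients and the optimal toll (Theorem 3). Finally, a model with $q$ unknown parameters requires only $q+1$ points of the curve (Theorem 4). To our knowledge, no earlier result identifies a general congested network from one arc.

The proof combines two classical facts. Ax's theorem on exponentials of analytic functions [10] lets us extend any polynomial identity among the flows from tolls at the booth to tolls that were never applied. Reciprocity, the symmetry of the derivative of flows with respect to tolls, then exchanges those unapplied tolls for unobserved counts. A second application of Ax's theorem recovers the response of all flows to all tolls.

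That nonlinearity can help identification is known in other settings. Fefferman [11] and Vlačić and Bölcskei [12] recover feedforward neural networks from their input-output maps. Vizuete and Hendrickx [13] identify nonlinear acyclic networks from their sinks, when the graph is known and every node is excited. Those maps are explicit compositions. A demand curve is instead defined by a fixed point that couples all arcs. Two of our later steps adapt known results: the passage from routes to arcs is a form of the Torelli theorem for metric graphs [14], and the passage to finitely many counts uses Sontag's dimension argument [15].

Section II sets up the model, Section III gives the identification procedure, and Section IV analyzes it. Section V contains examples and Section VI concludes. Proofs that are sketched in the text are given in full in the Appendix.

*Notation.* We write $\mathbf 1_r$ for the incidence vector of a route $r$, $e_b$ for a unit vector, and $D$ for a Jacobian. A subspace is *rational* if integer vectors span it. Two polytopes are *homothetic* if one is a translate of a positive multiple of the other. Objects belonging to a second network carry a tilde.

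## II. Preliminaries

### A. Setup

A *network* $\mathcal N$ has a finite directed multigraph $(I,A)$, finitely many commodities $k$, an entropy parameter $\beta>0$, and a distinguished arc $b$, the *booth*. Each arc has a polynomial latency $s_a$ that is nondecreasing on $[0,\infty)$.

Commodity $k$ sends demand $g_k>0$ from $o_k$ to $d_k$ through an acyclic subgraph $G_k$. Its set of routes is $R_k$, and $G_k$ is the union of these routes. Every arc belongs to some $G_k$. Routes of different commodities are treated as distinct.

**Assumption 1 (Normal Form).** Each commodity has at least two routes, and only its origin and destination lie on all of them. Different commodities have different subgraphs.

This is a normalization. Logit choices before and after an unavoidable node are independent, so a commodity can be split there. Identical commodities can be merged, and flow with no choice of route can be absorbed into the latencies. Under Assumption 1, *each commodity has a route avoiding any given arc*. Indeed, an unavoidable arc would join $o_k$ to $d_k$ and would be the only route.

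Two arcs are *adjacent* if they belong to a common $G_k$. The network is *connected* if any two arcs are joined by a chain of adjacent arcs. In particular, every single-commodity network in normal form is connected.

Given tolls $p\in\mathbb R^A$, the MTE is the solution of
$$
f_r=g_k\frac{e^{-\beta\,\mathbf 1_r\cdot x}}{\sum_{\rho\in R_k}e^{-\beta\,\mathbf 1_\rho\cdot x}}\quad(r\in R_k),\qquad
w=\sum_r f_r\mathbf 1_r,\qquad x_a=s_a(w_a)+p_a. \tag{1}
$$
This agrees with the arc-by-arc definition in [1], because the arc choice probabilities telescope along a route [2].

We remove the redundant coordinates from (1). Let $\mathcal L\subset\mathbb Z^A$ be the lattice generated by the differences $\mathbf 1_r-\mathbf 1_\rho$ of routes of the same commodity. Its rank $n$ is the *rank* of the network. For one commodity, $n=|A|-|I|+1$.

Let the columns of $M$ be a basis of $\mathcal L$. Fix reference routes $r_k\in R_k$, and define $\nu_r\in\mathbb Z^n$ by $\mathbf 1_r-\mathbf 1_{r_k}=M\nu_r$. Then $w=w^\circ+Mu$, where $w^\circ=\sum_kg_k\mathbf 1_{r_k}$ and $u=\sum_rf_r\nu_r$. Put
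$$
\pi=\beta M^\top p,\qquad \xi=\beta M^\top x,\qquad c(u)=\beta M^\top s(w^\circ+Mu),
$$
$$
P_k(\xi)=\sum_{r\in R_k}e^{-\nu_r\cdot\xi},\qquad h=-\nabla\sum_kg_k\ln P_k .
$$
Equation (1) becomes
$$
u=h(\xi),\qquad \xi=c(u)+\pi. \tag{2}
$$

**Lemma 1.** The map $\Pi(\xi)=\xi-c(h(\xi))$ is an analytic diffeomorphism of $\mathbb R^n$. Hence (2) has a unique solution $\xi(\pi),u(\pi)$, which is analytic in the tolls and the model parameters. The matrix $Du(\pi)$ is symmetric and negative definite.

*Proof.* The matrix $C=-Dh$ is a positively weighted sum of covariance matrices of the $\nu_r$. It is positive definite because differences within commodities span $\mathbb R^n$. At $u=h(\xi)$, the matrix $J=Dc=\beta M^\top\operatorname{diag}(s_a')M$ is positive semidefinite. Thus $D\Pi=(C^{-1}+J)C$ is invertible.

Since $c\circ h$ is bounded, $\Pi$ is proper. A proper local diffeomorphism of $\mathbb R^n$ is a covering map, hence a diffeomorphism. Analyticity follows from the implicit function theorem, and $Du=-(C^{-1}+J)^{-1}$. ∎

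### B. Socially Optimal Tolls

We call a network *linear* if it has one commodity and $s_a(w_a)=\theta_aw_a$ with $\theta_a>0$. This is the model of [1]. Its optimal toll, which minimizes the entropy-perturbed total latency, satisfies $p_a=\theta_aw_a$ at equilibrium [1, Proposition 1]. The optimal flow is therefore the untolled MTE for the slopes $2\theta$. Both the flow and the toll can be computed from $\beta$, $\theta$, the demand, and the route-arc incidences.

### C. Identification Problem

The *demand curve* $W(t)$ is the equilibrium flow on $b$ under the toll $p=te_b$. With $\eta=M^\top e_b$, a nonzero integer vector,
$$
W(t)=w_b^\circ+\eta\cdot u(\beta t\eta). \tag{3}
$$
Since $W$ is analytic, its values on any interval of prices determine it on $\mathbb R$.

**Definition 1 (Equivalence).** Two networks are *equivalent* if $\beta=\tilde\beta$ and there are bijections between their commodities, and between the routes of corresponding commodities, that preserve:

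1. the demands;
2. whether a route uses the booth;
3. the latency difference between any two routes of a commodity, as a function of the feasible route flow $f$.

By (1), equivalent networks have the same demand curve. Our goal is the converse.

## III. Main Algorithm

### A. Entropy Parameter Identification

**Lemma 2.** For every network, $\beta=-\lim_{t\to\infty}t^{-1}\ln W(t)$.

*Proof.* Latencies are bounded on feasible flows, and every commodity has a route avoiding $b$. By (1), $e^{\beta t}W(t)$ is therefore bounded above and below by positive constants for $t\ge0$. ∎

### B. From One Toll to Many

**Definition 2 (Nondegeneracy).** The *excited subspace* $\mathcal P$ is the smallest rational subspace of $\mathbb R^n$ that contains $\eta$ and all the vectors $\xi(t\eta)-\xi(0)$, $t\in\mathbb R$. The network is *nondegenerate* if $\mathcal P=\mathbb R^n$.

Taking integer vectors orthogonal to $\mathcal P$ gives a direct description. A network is degenerate exactly when there is a nonzero $z\in\mathcal L$ with
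$$
z_b=0\quad\text{and}\quad\sum_az_as_a(w_a)\ \text{ independent of the booth's price.} \tag{4}
$$
Two identical parallel untolled roads give an example.

The next lemma is the main tool. It holds for any nonzero $\eta\in\mathbb Z^n$, with $\mathcal P$ defined from $\eta$ as above.

**Lemma 3.** For every $\pi\in\mathcal P$, we have $\xi(\pi)-\xi(0)\in\mathcal P$. Moreover, if $F$ is a polynomial with $F(u(t\eta))=0$ for all $t\in\mathbb R$, then $F(u(\pi))=0$ for all $\pi\in\mathcal P$.

*Proof (Sketch).* Cost differences that do not involve the toll are polynomials in the flows. The flows are in turn rational functions of exponentials of cost differences. Ax's theorem then forces $\dim\mathcal P$ of these exponentials to be algebraically independent along the line of tolls. See Appendix A. ∎

### C. Algorithm Overview

A *model class of dimension $q$* is a countable union of families of networks. Within each family, the graph, the subgraphs $G_k$, the booth and a bound on the latency degrees are fixed. The demands, latency coefficients and $\beta$ depend analytically on a parameter in an open subset of a Euclidean space of dimension at most $q$.

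For example, the linear networks with at most $m$ arcs form a class of dimension $m+2$. Here the graph, the demand and $\beta$ are all unknown.

> **Algorithm 1: Identification from One Booth**
>
> **Data:** a model class of dimension $q$ and a bounded interval of prices.
>
> 1. Draw $t_1,\dots,t_{q+1}$ independently and uniformly from the interval.
> 2. Charge each $t_i$ at the booth and record $W(t_i)$.
> 3. Among the networks in the class that reproduce these counts, return one of least rank.

Step 3 specifies an estimator. We make no claim about its running time.

## IV. Identifiability Analysis

We first describe when two arbitrary networks, degenerate or not, have the same curve.

**Proposition 1.** Two networks have the same demand curve if and only if $\beta=\tilde\beta$ and there is a rational linear isomorphism $S:\mathcal P\to\tilde{\mathcal P}$ with $S\eta=\tilde\eta$ such that, for all $\pi,v\in\mathcal P$,
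$$
\tilde\xi(S\pi)-\tilde\xi(0)=S\big(\xi(\pi)-\xi(0)\big), \tag{5}
$$
$$
Sv\cdot\big(\tilde u(S\pi)-\tilde u(0)\big)=v\cdot\big(u(\pi)-u(0)\big). \tag{6}
$$

*Proof (Sketch).* Apply Lemma 3 to the disjoint union of the networks, use the symmetry of $Du$, and apply Lemma 3 again. Definiteness of $Du$ then shows that the excited subspace of the union is the graph of an isomorphism. See Appendix B. ∎

We can now state the main result.

**Theorem 1.** Let $\mathcal N$ be nondegenerate, and let $\tilde{\mathcal N}$ be any network whose demand curve agrees with that of $\mathcal N$ on an interval. Then $\tilde n\ge n$. If $\tilde n=n$, or if $\tilde{\mathcal N}$ is nondegenerate, the two networks are equivalent.

*Proof (Sketch).* Proposition 1 matches $h$ with $\tilde h$ after an affine change of variables. In exponential coordinates these maps are rational. Their poles identify the route sets, and their residues identify the demands. Equation (2) then identifies the latency differences. See Appendices C and D. ∎

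The hypothesis of Theorem 1 holds generically, wherever the booth is placed.

**Theorem 2.** Fix the graph, commodities, demands, booth and entropy parameter of a connected network. Let $s_a=\theta_a\psi_a$, where each $\psi_a$ is a fixed polynomial with $\psi_a>0$ and $\psi_a'>0$ on $(0,\infty)$. Then the network is nondegenerate for Lebesgue almost every $\theta\in(0,\infty)^A$.

*Proof (Sketch).* For each $z$, condition (4) forces an analytic function of $\theta$ to vanish. A shortest chain of adjacent arcs from $b$ to the support of $z$ shows that this function is not identically zero. See Appendix E. ∎

Theorem 2 covers linear, affine and quartic Bureau of Public Roads latencies. Connectedness cannot be dropped, since the booth has no effect on another component.

For linear networks, equivalence determines the arcs as well. Call a network *reduced* if no two arcs lie on exactly the same routes. Arcs that do so always carry equal flows, and only the sum of their slopes enters (1).

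**Theorem 3.** Let two linear networks be equivalent, and identify their routes. For every set $U$ of routes, the arcs that lie on exactly the routes in $U$ have the same total slope in both networks. Consequently, the optimal tolls charge each route the same amount. If both networks are reduced, there is a bijection of arcs that preserves the routes, the booth, the slopes and the optimal tolls.

*Proof (Sketch).* Latency differences determine the quadratic form $\sum_a\theta_az_a^2$ on a lattice of circulations. This form determines $\sum_a\theta_a|z_a|$, whose points of nondifferentiability reveal the arcs. See Appendix F. ∎

**Theorem 4.** If the true network is nondegenerate and belongs to the model class, then with probability one Algorithm 1 returns a network equivalent to it.

*Proof (Sketch).* Almost surely, every member of the class that fits the $q+1$ counts has the correct demand curve. Theorem 1 then applies. See Appendix G. ∎

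**Remark 1.** Consider the setting of [1], with a known reduced graph satisfying Assumption 1 and a known demand. Then $q=|A|+1$. For every $\beta$ and almost every $\theta$, counts at $|A|+2$ random prices almost surely determine $\beta$, $\theta$ and the optimal toll. The only ambiguity is a permutation of arcs that fixes $b$ and preserves the set of routes.

This number of counts is within one of the best possible for prices chosen in advance. The map from $(\theta,\beta)$ to the counts at $|A|$ fixed prices is analytic. By the constant rank theorem, its fiber through almost every point has positive dimension. Equivalence classes, however, are finite by Theorem 3.

## V. Examples

All the networks in this section are linear, with demand $g$.

**Parallel arcs.** By (1), the quantity $v=w_ae^{\beta\theta_aw_a}$ is the same for all $a\ne b$. It tends to zero as $t\to-\infty$. For small $v$, Lagrange inversion gives
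$$
\beta\theta_aw_a=\sum_{j\ge1}\frac{(-j)^{j-1}}{j!}(\beta\theta_av)^j. \tag{7}
$$
Thus (4) implies $\sum_{a\neq b}z_a\theta_a^j=0$ for all $j\ge1$. By the Vandermonde determinant, the network is nondegenerate whenever its untolled slopes are distinct. The six-arc network simulated in [1] has slopes $1.5,2.5,\dots,6.5$. With its demand known, eight counts on any one arc almost surely recover it, up to permuting the other five arcs.

**Failure for Wardrop equilibria.** On parallel arcs, put $\bar\theta=(\sum_{a\ne b}1/\theta_a)^{-1}$. The Wardrop flow on $b$ is $(\bar\theta g-t)/(\theta_b+\bar\theta)$, truncated to $[0,g]$. It reveals only one number about all the other arcs.

**Nondegeneracy is needed.** Take the Braess network with slope $\theta_1$ on $(o,i)$ and $(j,d)$, and slope $\theta_2$ on $(o,j)$ and $(i,d)$. Place the booth on $(i,j)$, with slope $\theta_3$. The two untolled routes carry equal flows, and (1) reduces to
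$$
\ln\frac{2W}{g-W}=-\beta\Big[t+\frac{g(\theta_1-\theta_2)}2+\Big(\theta_3+\frac{\theta_1+\theta_2}2\Big)W\Big].
$$
For small $\varepsilon$, the slopes $(\theta_1+\varepsilon,\theta_2+\varepsilon,\theta_3-\varepsilon)$ all give the same curve. By Theorem 3, these networks are pairwise inequivalent.

**Competitors of larger rank exist.** Two parallel arcs of slope $2$, one of them the booth, form a nondegenerate network of rank $1$. Replace each by an arc of slope $1$ followed by two parallel arcs of slope $2$, and place the booth on one of the initial arcs. Each branch still has latency $2w$ at load $w$, and both branches have two routes. The new network has rank $3$ and the same demand curve.

**High precision is needed.** Take $g=\beta=\theta_b=1$ and $m$ further parallel arcs. Let their slopes be the roots of $T_m(2x-3)=1/2$ in one network and of $T_m(2x-3)=-1/2$ in another, where $T_m$ is the Chebyshev polynomial. These two subsets of $[1,2]$ are at Hausdorff distance of order $1/m$, and their first $m-1$ power sums agree.

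Let $\Omega(v)$ be the total untolled flow. Some untolled arc carries at most $1/m$, so $v\le e^2/m$ at equilibrium. For large $m$, (7) gives, on this range,
$$
|\Omega(v)-\tilde\Omega(v)|\le m\sum_{j>m}(2ev)^j\le (K/m)^m,
$$
with $K$ an absolute constant. At a fixed price, the booth's flow is the same increasing function of $v$ in both networks, and $W=1-\Omega(v)$. Hence $|W-\tilde W|\le(K/m)^m$ at every price.

## VI. Conclusion and Future Work

Under the logit MTE, the demand curve of one arc generically determines the whole routing game. For linear networks it also determines the slopes and the optimal toll. The results assume exact counts, and the last example shows that the precision needed to recover the slopes can grow rapidly with the size of the network.

It remains open whether a nearly optimal toll can be learned stably from one booth, even when the slopes cannot. It would also be useful to treat commodities with different entropy parameters, and counters located away from the booth.

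## Appendix

We use the following one-variable case of Ax's theorem [10].

**Theorem (Ax).** Let $\phi_1,\dots,\phi_j$, with $j\ge1$, be analytic functions on an interval. Suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(\phi_1,\dots,\phi_j,e^{\phi_1},\dots,e^{\phi_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

### A. Proof of Lemma 3

Choose integer vectors $v_1=\eta,v_2,\dots,v_m$ that form a basis of $\mathcal P$, and write
$$
\xi(t\eta)=\xi(0)+\sum_{j=1}^m\phi_j(t)v_j .
$$
The $\phi_j$ are analytic and vanish at $0$. No nontrivial rational combination of $\phi_2,\dots,\phi_m$ is constant. Such a combination would vanish identically, and would define a proper rational subspace of $\mathcal P$ containing $\eta$ and all $\xi(t\eta)-\xi(0)$.

Since every $\nu_r\cdot v_j$ is an integer, there is a rational map $H$, with denominators positive on the positive orthant, such that
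$$
h\Big(\xi(0)+\sum_j\sigma_jv_j\Big)=H(e^{\sigma_1},\dots,e^{\sigma_m})\qquad(\sigma\in\mathbb R^m).
$$
Hence the field $\mathbb F=\mathbb C(e^{\phi_1},\dots,e^{\phi_m})$ contains the coordinates of $u(t\eta)$. Since $c$ is polynomial, $\mathbb F$ also contains the coordinates of
$$
c(u(t\eta))=\xi(0)+(\phi_1(t)-t)v_1+\sum_{j\ge2}\phi_j(t)v_j. \tag{8}
$$
Thus $\phi_2,\dots,\phi_m\in\mathbb F$. If $m\ge2$, Ax's theorem applied to these $m-1$ functions shows that $\mathbb F$ has transcendence degree at least $m$. The same holds for $m=1$, because $\xi(\cdot)$ is injective and so $\phi_1$ is nonconstant. Therefore $e^{\phi_1},\dots,e^{\phi_m}$ are algebraically independent.

Suppose that $F(u(t\eta))=0$ for all $t$. By algebraic independence, the rational function $F\circ H$ is zero. In other words,
$$
F(h(\xi))=0\qquad\text{for all }\xi\in\xi(0)+\mathcal P. \tag{9}
$$

For $v\perp\mathcal P$, equation (8) shows that this applies to the polynomial $v\cdot(c(u)-\xi(0))$. It gives $v\cdot\Pi(\xi)=0$ on $\xi(0)+\mathcal P$. So $\Pi$ maps $\xi(0)+\mathcal P$ into $\mathcal P$. Its differential is injective, so the image is a nonempty open subset of $\mathcal P$.

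For $\pi$ in this image, we have $\xi(\pi)\in\xi(0)+\mathcal P$, and (9) gives $F(u(\pi))=0$. Both conclusions extend to all of $\mathcal P$ by analyticity. ∎

### B. Proof of Proposition 1

Suppose that $W=\tilde W$. Lemma 2 gives $\beta=\tilde\beta$, so the disjoint union of the two networks is a network. Its equilibrium map is $(\pi,\tilde\pi)\mapsto(u(\pi),\tilde u(\tilde\pi))$. Let $\mathcal Q$ be its excited subspace for the integer direction $(\eta,\tilde\eta)$.

By minimality, $\mathcal Q\subset\mathcal P\times\tilde{\mathcal P}$. The two projections of $\mathcal Q$ are rational and contain the vectors that define $\mathcal P$ and $\tilde{\mathcal P}$. They therefore equal $\mathcal P$ and $\tilde{\mathcal P}$.

By (3), the function $\eta\cdot u(\pi)-\tilde\eta\cdot\tilde u(\tilde\pi)$ is constant on the line spanned by $(\eta,\tilde\eta)$. By Lemma 3, it is constant on $\mathcal Q$. Differentiate it at $(t\eta,t\tilde\eta)$ in a direction $(v,\tilde v)\in\mathcal Q$. The symmetry in Lemma 1 gives
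$$
0=\eta^\top Du(t\eta)\,v-\tilde\eta^\top D\tilde u(t\tilde\eta)\,\tilde v
=\frac{d}{dt}\big[v\cdot u(t\eta)-\tilde v\cdot\tilde u(t\tilde\eta)\big].
$$
A second application of Lemma 3 shows that
$$
v\cdot u(\pi)-\tilde v\cdot\tilde u(\tilde\pi)\ \text{ is constant for }(\pi,\tilde\pi)\in\mathcal Q. \tag{10}
$$

Differentiating (10) at the origin in the direction $(v,\tilde v)$ gives
$$
v^\top Du(0)\,v=\tilde v^\top D\tilde u(0)\,\tilde v .
$$
Both matrices are negative definite, so $v=0$ if and only if $\tilde v=0$. Thus $\mathcal Q$ is the graph of a rational isomorphism $S:\mathcal P\to\tilde{\mathcal P}$, and $S\eta=\tilde\eta$. The first assertion of Lemma 3 gives (5), and (10) gives (6).

Conversely, (6) with $v=\eta$ and $\pi=\beta t\eta$ shows that $W-\tilde W$ is constant. Both curves tend to zero by Lemma 2, so they are equal. ∎

### C. Route Polynomials

The *route polynomial* of commodity $k$ is $Z_k=\sum_{r\in R_k}\prod_{a\in r}y_a$. The *Newton polytope* of a Laurent polynomial is the convex hull of its exponent vectors. The Newton polytope of a product is the Minkowski sum of those of its factors. The units among Laurent polynomials are the nonzero multiples of monomials.

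**Lemma 4.**

1. Each $Z_k$ is irreducible over $\mathbb C$.
2. Let $X$ be a nonsingular integer $n\times n$ matrix, let $\tau\in(\mathbb C^*)^n$, and put $Q_k(y)=\sum_{r\in R_k}\tau^{\nu_r}y^{X\nu_r}$. Then $Q_k$ is a squarefree Laurent polynomial. The Newton polytope of each of its irreducible factors is homothetic to that of $Q_k$.
3. The Newton polytopes of different $Q_k$ are not homothetic.

*Proof.* 1) Suppose that $Z_k$ is a product of two nonconstant factors. It has degree one in the variable of each arc of $G_k$, so each such variable occurs in exactly one factor. No terms cancel in the product. Hence any two arcs assigned to different factors lie on a common route.

Order the nodes of $G_k$ topologically as $i_1=o_k,\dots,i_m=d_k$. Let $A_j$ be the set of arcs leaving $\{i_1,\dots,i_j\}$, for $1\le j<m$. Every route contains exactly one arc of $A_j$, so all arcs of $A_j$ belong to the same factor. For $1<j<m$, a route avoiding $i_j$ supplies an arc in $A_{j-1}\cap A_j$. Thus all arcs belong to the same factor, a contradiction.

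2) Let $F_k=\sum_{r\in R_k}y^{\nu_r}$. The substitution $y^\nu\mapsto y^{M\nu}$ sends nonunits to nonunits, and sends $F_k$ to a monomial multiple of $Z_k$. By part 1, $F_k$ is an irreducible Laurent polynomial.

Define a map $\varphi$ of $(\mathbb C^*)^n$ to itself by $\varphi(y)^\nu=\tau^\nu y^{X\nu}$. It is a finite unramified covering. Its fibers are the orbits of a finite group $\Gamma$ that acts by rescaling coordinates. Since $\varphi$ is locally biholomorphic, $Q_k=F_k\circ\varphi$ is squarefree.

Each irreducible component of $\{Q_k=0\}$ has dimension $n-1$, so the finite map $\varphi$ sends it onto the irreducible hypersurface $\{F_k=0\}$. The $\Gamma$-translates of one component therefore cover $\{Q_k=0\}$. Thus, up to units, the irreducible factors of $Q_k$ differ only by rescaling variables. Their Newton polytopes are translates of one another, so each is homothetic to their sum.

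3) Such a homothety would induce one between $\operatorname{conv}\{\mathbf 1_r:r\in R_k\}$ and $\operatorname{conv}\{\mathbf 1_r:r\in R_l\}$. Every coordinate projection of either polytope is $\{0\}$ or $[0,1]$, and at least one is $[0,1]$. The homothety must therefore be the identity. The vertices are the routes, so $k=l$ by Assumption 1. ∎

### D. Proof of Theorem 1

The curves agree on $\mathbb R$ by analyticity. Proposition 1 gives $\beta=\tilde\beta$ and $\dim\tilde{\mathcal P}=n$, so $\tilde n\ge n$. Under either additional hypothesis, $\tilde n=n$ and $S\in GL_n(\mathbb Q)$.

Put $\delta=\tilde\xi(0)-S\xi(0)$. Since $\xi(\cdot)$ is onto, (5) and (6) give a constant vector $\alpha$ such that
$$
h(\xi)=S^\top\tilde h(S\xi+\delta)+\alpha\qquad(\xi\in\mathbb R^n). \tag{11}
$$

*Commodities and demands.* Choose a positive integer $N$ with $NS$ integral, and put $y_j=e^{-\xi_j/N}$. Define Laurent polynomials
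$$
Q_k(y)=P_k(\xi),\qquad \tilde Q_l(y)=\tilde P_l(S\xi+\delta).
$$
Lemma 4 applies to the first family with $X=N\,\mathrm{Id}$ and $\tau_j=1$. It applies to the second with $X=NS^\top$ and $\tau_j=e^{-\delta_j}$. Equation (11) becomes the identity of rational functions
$$
\sum_kg_k\frac{y_j\partial_jQ_k}{Q_k}-\sum_l\tilde g_l\frac{y_j\partial_j\tilde Q_l}{\tilde Q_l}=N\alpha_j\qquad(1\le j\le n).
$$

Let $F$ be an irreducible polynomial that is not a monomial, and choose $j$ with $\partial_jF\ne0$. Then $F$ does not divide $y_j\partial_jF$. Comparing poles along $F=0$ gives
$$
\sum_kg_k\operatorname{ord}_FQ_k=\sum_l\tilde g_l\operatorname{ord}_F\tilde Q_l. \tag{12}
$$

By Lemma 4, the $Q_k$ are squarefree and pairwise coprime, and so are the $\tilde Q_l$. By (12), each irreducible factor of $Q_k$ divides exactly one $\tilde Q_l$, and then $g_k=\tilde g_l$. The Newton polytope of this $\tilde Q_l$ is homothetic to that of $Q_k$, so $l$ is the same for all factors of $Q_k$. The argument also applies with the networks exchanged. We obtain a bijection $k\mapsto\tilde k$ that preserves demands, with $Q_k$ equal to a unit times $\tilde Q_{\tilde k}$.

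*Routes.* Comparing terms gives bijections $r\mapsto\tilde r$ and vectors $\alpha_k$ with
$$
\nu_r=S^\top\tilde\nu_{\tilde r}+\alpha_k\qquad(r\in R_k). \tag{13}
$$
All coefficients of $Q_k$ equal one, so $\tilde\nu_{\tilde r}\cdot\delta$ is constant within each commodity. Differences within commodities span $\mathbb R^n$, so $\delta=0$.

By (13) and $S\eta=\tilde\eta$, for routes $r,\rho$ of one commodity,
$$
(\nu_r-\nu_\rho)\cdot\eta=(\tilde\nu_{\tilde r}-\tilde\nu_{\tilde\rho})\cdot\tilde\eta.
$$
Thus the indicators of $b\in r$ and $\tilde b\in\tilde r$ differ by a constant on each commodity. Both have minimum zero, so they are equal.

*Latencies.* Transfer route flows between the networks through the bijection. By (13), their coordinates satisfy
$$
u=S^\top\tilde u+\sum_kg_k\alpha_k. \tag{14}
$$
Since $\delta=0$, equation (5) reads $\tilde\xi(S\pi)=S\xi(\pi)$. By (13), the equilibrium route flows at $\pi$ and $S\pi$ therefore correspond. At these flows, (2) gives
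$$
\tilde c(\tilde u)=S\xi(\pi)-S\pi=Sc(u).
$$
The values $u(\pi)$ fill an open set, and both sides are polynomial. Hence $\tilde c(\tilde u)=Sc(u)$ whenever (14) holds. It follows that, for every feasible route flow,
$$
(\tilde\nu_{\tilde r}-\tilde\nu_{\tilde\rho})\cdot\tilde c(\tilde u)=(\nu_r-\nu_\rho)\cdot c(u).
$$
The two sides are $\beta$ times the latency differences in Definition 1. ∎

### E. Proof of Theorem 2

Fix a nonzero $z\in\mathcal L$ with $z_b=0$. Let $E(\theta)$ be the derivative of $\sum_az_as_a(w_a)$ with respect to the booth's price, at price zero. This function is analytic on $(0,\infty)^A$, and (4) implies that it vanishes. There are countably many $z$, so it suffices to show that $E\not\equiv0$.

In the variables $y_a=e^{-\beta x_a}$, the logit flows and their negative cost derivatives are the rational functions
$$
w_a(y)=\sum_kg_k\frac{y_a\partial_aZ_k}{Z_k},\qquad \Sigma_{aa'}(y)=\beta y_{a'}\partial_{a'}w_a(y).
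$$
For positive $y$, the flows are positive and $\Sigma$ is positive semidefinite. Put $\lambda_a=s_a'(w_a)$ and $\Lambda=\operatorname{diag}(\lambda)$. Differentiating (1) gives $\dot w=-\Sigma(\Lambda\dot w+e_b)$. Since $z_b=0$,
$$
E=z^\top\Lambda\dot w=z^\top\big(\mathrm{Id}+\Lambda\Sigma(y)\big)^{-1}e_b=:\mathcal E(\lambda,y).
$$

Suppose that $E\equiv0$. Every $x\in(0,\infty)^A$ is the untolled equilibrium cost vector for the coefficients $\theta_a=x_a/\psi_a(w_a(y))$. For these coefficients, $\lambda_a=x_a\kappa_a(y)$, where $\kappa_a=(\psi_a'/\psi_a)\circ w_a$ is a nonzero rational function.

The functions $x_a$ and $e^{-\beta x_a}$, for $a\in A$, are algebraically independent. Hence $\mathcal E((x_a\kappa_a(y))_a,y)$ vanishes with $x$ and $y$ treated as independent variables. It follows that $\mathcal E$ is the zero rational function. We show that this is impossible.

For $a\ne a'$,
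$$
\Sigma_{aa'}=\beta y_ay_{a'}\sum_kg_k\frac{Z_k\,\partial_a\partial_{a'}Z_k-\partial_aZ_k\,\partial_{a'}Z_k}{Z_k^2}.
$$
This vanishes if $a$ and $a'$ are not adjacent. If both belong to $G_k$, the irreducible polynomial $Z_k$ divides neither $\partial_aZ_k$ nor $\partial_{a'}Z_k$. The $k$th term then has a double pole along $Z_k=0$. No other term has a pole there, since the route polynomials are irreducible and pairwise nonproportional. Thus $\Sigma_{aa'}\not\equiv0$ exactly when $a$ and $a'$ are adjacent.

Take a shortest chain of adjacent arcs $b=a_0,a_1,\dots,a_m$ with $z_{a_m}\ne0$. It exists by connectedness, and $m\ge1$. Near $\lambda=0$,
$$
\mathcal E=\sum_{j\ge0}(-1)^jz^\top(\Lambda\Sigma)^je_b .
$$
The coefficient of $\lambda_{a_1}\cdots\lambda_{a_m}$ is a sum over the orderings of $a_1,\dots,a_m$ that form a chain starting from $b$. Since $a_i$ is at distance $i$ from $b$, only the given ordering contributes. The coefficient is therefore
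$$
(-1)^mz_{a_m}\prod_{i=1}^m\Sigma_{a_ia_{i-1}}\not\equiv0,
$$
a contradiction. ∎

### F. Proof of Theorem 3

The step from a quadratic form to arc weights is a case of the Torelli theorem in [14]. We give a direct proof that keeps track of the routes.

Write $\theta(r\cap\rho)=\sum_{a\in r\cap\rho}\theta_a$. If all the demand $g$ uses $\rho$, then route $r$ has latency $g\,\theta(r\cap\rho)$. By equivalence, $\theta(r\cap\rho)-\tilde\theta(\tilde r\cap\tilde\rho)$ does not depend on $r$. It is symmetric in $r$ and $\rho$, so it is a constant $\Delta$.

Add an arc from the destination to the origin in each network. Give these return arcs positive weights with $\tilde\theta_0-\theta_0=\Delta$. Close each route with the return arc, and equip each lattice of integer circulations with the positive definite form $\|z\|^2=\sum_a\theta_az_a^2$. The closed routes then have the same Gram matrix in both networks.

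The closed routes generate these lattices. Indeed, adding a large multiple of their sum makes any integer circulation nonnegative. It then decomposes into directed cycles, and every directed cycle is a closed route. The route bijection therefore extends to an isometry of lattices.

For every integer circulation $z$,
$$
\sum_a\theta_a|z_a|=\min\Big\{\sum_i\|z^i\|^2:\ z=\sum_iz^i,\ \text{each }z^i\text{ an integer circulation}\Big\}. \tag{15}
$$
Every decomposition satisfies $\sum_i(z_a^i)^2\ge\sum_i|z_a^i|\ge|z_a|$. Equality holds for a decomposition of $z$ into signed cycles whose signs agree with those of $z$.

The right side of (15) is preserved by lattice isometries. Hence, with the return arcs included,
$$
\sum_a\theta_a\Big|\sum_{r\ni a}f_r\Big|=\sum_{\tilde a}\tilde\theta_{\tilde a}\Big|\sum_{r:\,\tilde r\ni\tilde a}f_r\Big|
$$
for all integer vectors $f$. By homogeneity and continuity, this holds for all real $f$.

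The functions $|\sum_{r\in U}f_r|$, for nonempty sets $U$, are linearly independent, because they fail to be differentiable on distinct hyperplanes. Comparing coefficients shows that the total weights agree for each $U$. The return arcs are the only arcs on all routes, so removing them proves the first assertion. The others follow from Section II-B. ∎

### G. Proof of Theorem 4

We follow the dimension argument of [15], with the true network held fixed. Consider one family in the class, with parameter $\omega$. By Lemma 1, $F(\omega,t)=W_\omega(t)-W(t)$ is analytic.

Suppose that $F(\omega,t_i)=0$ for $i=1,\dots,q+1$, but $F(\omega,\cdot)\not\equiv0$. Then there are integers $j_i\ge0$ with
$$
\partial_t^{j_i}F(\omega,t_i)=0\ne\partial_t^{j_i+1}F(\omega,t_i)\qquad(1\le i\le q+1). \tag{16}
$$
For fixed $(j_i)$, the implicit function theorem expresses each $t_i$ locally as a function of $\omega$. The solutions of (16) thus form a manifold of dimension at most $q$. Its projection to $(t_1,\dots,t_{q+1})\in\mathbb R^{q+1}$ has measure zero.

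There are countably many families and tuples $(j_i)$. So, almost surely, every network in the class that fits the counts has demand curve $W$. The true network fits them, so the returned network has rank at most $n$. By Theorem 1, it has rank $n$ and is equivalent to the true network. ∎
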